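\documentclass[12pt]{article}
\usepackage{latexsym, amsfonts, amssymb, amsmath}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\proofbox}{\hspace{\fill}{$\Box$}}
\newenvironment{proof}{\textbf{Proof}.}{\proofbox}
\def\bar{\overline}

\begin{document}

\title{The sharp growth condition for upper semicontinuity of the solution map to a boundary control problem with unbounded constraint sets in dimensions three and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract.} {\small Son and Dao proved that, on planar domains, the solution map of a parametric semilinear Neumann control problem with a one-sided mixed constraint has nonempty values and is upper semicontinuous, however fast the cost grows in the state. We find how far this extends to dimension $N\ge3$, for continuous states and with the perturbations of the equation and of the constraint in $L^p$, $p>N-1$. Let $\omega\ge1$ be nondecreasing. Consider nonnegative integrands whose values on $|y|\le t$ are $O(\Psi(t))$ and whose slopes there are $O(\Psi(t)/t)$. Here $\Psi(t)=\exp(t^2\omega(t))$ if $N=3$, and $\Psi(t)=(t^2\omega(t))^{d/(N-3)}$ if $N\ge4$, with $d=N$ in the domain and $d=N-1$ on the boundary. Under the other assumptions of Son and Dao, their theorem holds for all such costs if and only if $\int_1^\infty dt/(t\omega(t))=\infty$. When the integral converges, one smooth example with a linear state equation violates both existence and upper semicontinuity. Without the bound on slopes, existence can fail even for a bounded smooth integrand.}

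\medskip

\noindent {\bf Key words.} Parametric boundary control, upper semicontinuity, mixed pointwise constraint, supercritical growth, Osgood condition, Lavrentiev phenomenon.

\noindent {\bf AMS Subject Classifications.} 49K40 $\cdot$ 49J20 $\cdot$ 49N60 $\cdot$ 35J61.

\section{Introduction}

Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a bounded domain whose boundary $\Gamma$ is of class $C^{1,1}$. We look for a control $u\in L^2(\Gamma)$ and a state $y\in H^1(\Omega)\cap C(\bar\Omega)$ which
\begin{align}
\text{minimize}\ \ J(y,u,\mu):=\int_\Omega L(x,y,\mu^{(1)})\,dx+\int_\Gamma\big(\ell(x,y,\mu^{(2)})+\varphi(\mu^{(2)})u^2\big)\,d\sigma \label{P1}
\end{align}
subject to
\begin{align}
&\begin{cases}
Ay+f(x,y)=0 &\text{in }\Omega,\\
\partial_{n_A}y=u+\lambda^{(1)} &\text{on }\Gamma,
\end{cases}\label{P2}\\
&g(x,y)+u+\lambda^{(2)}\le0\quad\text{a.e. on }\Gamma.\label{P3}
\end{align}
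Here $Ay=-\sum_{i,j}D_j(a_{ij}D_iy)+a_0y$, the conormal derivative is $\partial_{n_A}$, and \eqref{P2} is meant in the weak sense. We fix $p\in(N-1,\infty)$ and write
$$Y:=H^1(\Omega)\cap C(\bar\Omega),\quad U:=L^2(\Gamma),\quad \Pi:=L^\infty(\Omega)\times L^\infty(\Gamma),\quad \Lambda:=(L^p(\Gamma))^2 .$$
The parameters are $\mu=(\mu^{(1)},\mu^{(2)})\in\Pi$ and $\lambda=(\lambda^{(1)},\lambda^{(2)})\in\Lambda$. The pairs in $Y\times U$ that satisfy \eqref{P2}--\eqref{P3} form the admissible set $K(\lambda)$. The global minimizers of $J(\cdot,\cdot,\mu)$ over $K(\lambda)$ form the solution set $S(\mu,\lambda)$.

For two-sided constraints, which keep the admissible set bounded, upper semicontinuity of $S$ was obtained in \cite{Son,SonGiang}. Son and Dao \cite[Theorem 2.1]{SD} treated the one-sided constraint \eqref{P3} for $N=p=2$. They showed that $S$ is nonempty near a reference parameter and upper semicontinuous at it. They require $L$ and $\ell$ to be bounded below, but place no restriction on their growth. Their later H\"older estimate \cite{SD2}, under a second-order condition, is also planar.

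In the plane, the $L^2$ bound on controls supplied by the cost gives a uniform bound on states. The next example shows that this is lost for $N\ge3$. It also explains our restriction on $p$.

\begin{example}\label{ex1}{\rm
Let $\Omega$ be the unit ball, $f=g=0$, and
$$\vartheta(x):=1+\tfrac{N-2}{4}(1-|x|^2),\qquad Ay:=-{\rm div}(\vartheta^2\nabla y)+\tfrac{N(N-2)}2\,\vartheta y .$$
Then $Ay=-\vartheta\Delta(\vartheta y)$ in $\Omega$ and $\partial_{n_A}y=\partial_n(\vartheta y)+\frac{N-2}2\vartheta y$ on $\Gamma$. For $v\in U$, the solution $z=Gv$ of $Az=0$, $\partial_{n_A}z=v$ is
\begin{align}\label{kernel}
Gv(x)=\frac{2}{(N-2)\sigma(\Gamma)\vartheta(x)}\int_\Gamma\frac{v(\xi)}{|x-\xi|^{N-2}}\,d\sigma(\xi)
\end{align}
in $\Omega$ and a.e.\ on $\Gamma$. Indeed, if $v$ is the restriction of a homogeneous harmonic polynomial $H$ of degree $k$, the integral equals $(N-2)\sigma(\Gamma)H(x)/(2k+N-2)$, which gives \eqref{kernel}. The general case follows by density, since both sides are bounded operators from $U$ to $L^2(\Omega)$ and to $L^2(\Gamma)$.

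Fix $x_0\in\Gamma$ and put
\begin{align}\label{vbar}
\bar v(\xi):=\frac{1}{|\xi-x_0|\log(4/|\xi-x_0|)} .
\end{align}
Then $\bar v\in L^{N-1}(\Gamma)\subset U$, and Fatou's lemma gives $G\bar v(x)\to\infty$ as $x\to x_0$ in $\Omega$. The controls $-\min\{\bar v,k\}$, $k\ge1$, are admissible for $\lambda=0$ and bounded in $U$, but their states are not uniformly bounded. Moreover, if $\lambda=(0,\epsilon\bar v)$ with $\epsilon>0$, then \eqref{P3} forces $y\le-\epsilon G\bar v$, so $K(\lambda)=\emptyset$. Thus exponents $p\le N-1$ must be excluded, whatever the cost.}
\end{example}

The closest result known to us in higher dimensions is due to Casas and Wachsmuth \cite{CW}. For a quadratic tracking functional without constraints, they prove in every dimension that optimal controls exist and that locally optimal controls are bounded. For integral functionals, boundedness of minimizers up to growth of Sobolev type is classical; see \cite{GG,Cianchi} and the more recent papers \cite{CMM,CS}. A Lavrentiev phenomenon for elliptic problems with measures as controls was found in \cite{PW}.

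Our aim is to find the growth of the cost at which the theorem of Son and Dao stops being true. States with $L^2$ boundary data scale like functions in $H^{3/2}(\Omega)$. One might therefore expect the limit to be Trudinger growth for $N=3$, and the powers $2N/(N-3)$ for $L$ and $2(N-1)/(N-3)$ for $\ell$ when $N\ge4$. We show that the limit lies strictly beyond these rates. When the excess is measured by a nondecreasing factor, the theorem survives exactly if that factor satisfies Osgood's integral condition. No growth condition on $f$ or $g$ is needed.

Several of our tools are borrowed. Truncated controls and auxiliary problems with artificial bounds are used in \cite{CW}, and comparing a minimizer with its truncations is the idea of \cite{GG}. Our linear estimates follow the methods of Stampacchia and Moser. The use of Hardy's inequality in the limiting dimension is modelled on the embedding of Br\'ezis and Wainger \cite{BW}. Costs that favour a singular profile go back to Mani\`a \cite{Mania}. The main new steps are a differential inequality for the tail of an optimal control, obtained from a truncation that respects \eqref{P3}, and a counterexample that matches it. Unlike \cite{SD,CW}, we use no optimality conditions.

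\textbf{Plan of the paper.} Section \ref{Sec.2} lists the assumptions and states the three theorems. Section \ref{Sec.3} collects elliptic estimates and constructs the truncation. The positive result is proved in Section \ref{Sec.4}, and the counterexamples are built in Section \ref{Sec.5}.

\section{Assumptions and statement of main results}\label{Sec.2}

To treat the two integrands together, we put $n:=N-1$ and
$$(X_1,\nu_1,d_1,L_1):=(\Omega,dx,N,L),\qquad (X_2,\nu_2,d_2,L_2):=(\Gamma,\sigma,N-1,\ell).$$
Fix $\bar\mu\in\Pi$ and $\epsilon_0>0$, and let $\Pi_0:=\{\mu\in\Pi:\|\mu-\bar\mu\|_\Pi\le\epsilon_0\}$. Conditions on $L_i(x,y,s)$ are imposed for $i=1,2$, for a.a.\ $x\in X_i$ and for all real $s$ with $|s-\bar\mu^{(i)}(x)|\le\epsilon_0$. The first five assumptions are those of \cite{SD}, read in dimension $N$.

\medskip
\noindent(\textbf{A1}) $L_i$ is measurable in $x$, continuous in $(y,s)$ and of class $C^1$ in $y$. For every $M>0$, on $|y|\le M$ the function $|L_i|$ is dominated by an element of $L^1(X_i)$, and $\partial_yL_i$ is bounded and Lipschitz in $y$, uniformly in $(x,s)$.

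\noindent(\textbf{A2}) $L_i(x,y,s)\ge r_i(x)$ for all $y$, with some $r_i\in L^1(X_i)$.

\noindent(\textbf{A3}) $\varphi:\mathbb R\to\mathbb R$ is H\"older continuous, and $\varphi>\gamma$ for a constant $\gamma>0$.

\noindent(\textbf{A4}) The matrix $(a_{ij})$ is symmetric, Lipschitz and uniformly positive definite on $\bar\Omega$. Also $0\le a_0\in L^\infty(\Omega)$ and $a_0\ne0$.

\noindent(\textbf{A5}) $f$ and $g$ are measurable in $x$, nondecreasing and of class $C^1$ in $y$, and vanish at $y=0$. On bounded sets of $y$, the derivatives $f_y,g_y$ are bounded and Lipschitz in $y$, uniformly in $x$.

\medskip
Let $\omega:[1,\infty)\to[1,\infty)$ be nondecreasing. For $t\ge1$ define
$$\Psi_i(t):=\begin{cases}\exp\big(t^2\omega(t)\big)&\text{if }N=3,\\ \big(t^2\omega(t)\big)^{d_i/(N-3)}&\text{if }N\ge4,\end{cases}\qquad \Phi_i(t):=\frac{\Psi_i(t)}t .$$
Both functions are nondecreasing and at least $1$. Our growth assumption only limits how fast the cost can fall when the state moves towards $-\infty$.

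\medskip
\noindent(\textbf{A6}) There is a constant $C$ such that, whenever $t\ge1$, $-t\le y\le0$ and $y'\le y$,
$$L_i(x,y,s)-L_i(x,y',s)\le C\,\Phi_i(t)\,(y-y').$$

Under (A1), every integrand that is convex in $y$ satisfies (A6) with $\omega\equiv1$. Another sufficient condition is
\begin{align}\label{two}
0\le L_i(x,y,s)\le C\Psi_i(t),\qquad |\partial_yL_i(x,y,s)|\le C\Phi_i(t)\qquad(|y|\le t,\ t\ge1).
\end{align}
This implies (A6) with $4\omega(2t)$ in place of $\omega(t)$: use the second bound if $y-y'\le t$, and the first one otherwise. That change of $\omega$ does not affect the Osgood condition
\begin{align}\label{Osgood}
\int_1^\infty\frac{dt}{t\,\omega(t)}=\infty .
\end{align}

We call $S$ upper semicontinuous at a parameter if each open set containing its value there also contains its values at all nearby parameters. Lower semicontinuity is defined in the same way with ``meeting'' in place of ``containing'', and continuity means both.

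\begin{theorem}\label{T1}
Let $N\ge3$ and $N-1<p<\infty$. Assume {\rm(A1)--(A6)} and \eqref{Osgood}. Then:
\begin{itemize}
\item[{\rm(i)}] $S(\mu,\lambda)\ne\emptyset$ for every $(\mu,\lambda)\in\Pi_0\times\Lambda$;
\item[{\rm(ii)}] $S:\Pi_0\times\Lambda\rightrightarrows Y\times U$ is upper semicontinuous at every point, and continuous at every point where its value is a singleton.
\end{itemize}
\end{theorem}

The second theorem shows that \eqref{Osgood} cannot be weakened, even if only one of the two integrands is present.

\begin{theorem}\label{T2}
Let $N\ge3$, $i\in\{1,2\}$, and let $\omega\ge1$ be any nondecreasing function for which \eqref{Osgood} fails. Take $\Omega$, $A$ and $f=g=0$ from Example \ref{ex1}, and let $L_{3-i}=0$ and $\bar\mu=0$. There are a constant weight $\varphi$, an integrand $L_i\in C^\infty(\mathbb R^N\times\mathbb R\times\mathbb R)$ and a number $c>0$ such that {\rm(A1)--(A6)} and \eqref{two} hold and, for the constant parameters $\mu_s:=(s,s)$,
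\begin{itemize}
\item[{\rm(i)}] $S(\mu_0,0)=\{(0,0)\}$;
\item[{\rm(ii)}] $S(\mu_s,0)=\emptyset$ for every $s<0$;
\item[{\rm(iii)}] for every $s>0$, the set $S(\mu_s,0)$ is nonempty and each of its elements satisfies $y\le-c$ on $\bar\Omega$.
\end{itemize}
In particular, $S$ is not upper semicontinuous at $(0,0)$, even for the weak topology of $Y\times U$.
\end{theorem}

The third theorem shows that no bound on the values of the cost alone can replace (A6).

\begin{theorem}\label{T3}
Let $N\ge3$, take $\Omega$, $A$ and $f=g=0$ from Example \ref{ex1}, and let $\ell=0$. There are a constant weight $\varphi$ and $L\in C^\infty(\mathbb R^N\times\mathbb R)$, independent of the parameter, such that $0\le L\le1$, {\rm(A1)--(A5)} hold, and $S(\mu,0)=\emptyset$ for all $\mu$.
\end{theorem}

\begin{example}{\rm
For $\omega(t)=\log^\delta(et)$ with $\delta\ge0$, condition \eqref{Osgood} means $\delta\le1$. Let growth be understood as in \eqref{two}. For $N=3$, the growth $\exp(t^2\log t)$ is allowed, while $\exp(t^2\log^{1+\epsilon}t)$ is not. For $N=4$, the growth $t^8\log^4t$ is allowed for $L$ and $t^6\log^3t$ for $\ell$, and neither power of the logarithm can be raised.}
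\end{example}

\section{Auxiliary results}\label{Sec.3}

We begin with a known fact.

\begin{lemma}\label{lm1}
Assume {\rm(A4)--(A5)} and let $r>n$. Let $\beta:\Gamma\times\mathbb R\to\mathbb R$ be measurable in $x$, nondecreasing in $y$, and locally Lipschitz in $y$ uniformly in $x$, with $\beta(\cdot,0)=0$. For every $\psi\in L^r(\Gamma)$ the problem
$$Ay+f(x,y)=0\ \text{ in }\Omega,\qquad \partial_{n_A}y+\beta(x,y)=\psi\ \text{ on }\Gamma$$
has exactly one solution $y\in Y$, and $\|y\|_Y\le C\|\psi\|_{L^r(\Gamma)}$. If $\psi_k\rightharpoonup\psi$ in $L^r(\Gamma)$, the corresponding solutions converge to $y$ in $Y$.
\end{lemma}

For existence and the bound see \cite[Theorem 3.1]{Casas} and \cite[Theorem 4.7]{Troltzsch}. In the last assertion, uniform convergence follows from the H\"older estimate for the linear Neumann problem \cite{Nittka} and from uniqueness. Convergence in $H^1(\Omega)$ then follows by testing with the difference of the solutions.

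Let $a(\cdot,\cdot)$ be the bilinear form of $A$. By (A4) it is symmetric and coercive on $H^1(\Omega)$. For $h\in L^2(X_i)$ define $G_ih\in H^1(\Omega)$ by $a(G_ih,\zeta)=\int_{X_i}h\zeta\,d\nu_i$ for all $\zeta\in H^1(\Omega)$, and put $G:=G_2$. Symmetry gives
\begin{align}\label{sym}
\int_{X_i}h\,Gv\,d\nu_i=\int_\Gamma v\,G_ih\,d\sigma\qquad(h\in L^2(X_i),\ v\in U).
\end{align}
We shall use the following \emph{comparison principle}: if $y_1-y_2=G_1h_1+G_2h_2$, and $h_i\le0$ a.e.\ on $X_i\cap\{y_1>y_2\}$ for $i=1,2$, then $y_1\le y_2$. It is proved by testing with $(y_1-y_2)_+$. In particular, the operators $G_i$ preserve order. Below, $\|\cdot\|_q$ with $q<\infty$ is the norm of $L^q(\Gamma)$, and $\|\cdot\|_\infty$ is the essential supremum norm.

\begin{lemma}\label{lm2}
Assume {\rm(A4)} and put $\alpha_i:=(d_i-N+2)/d_i$, so that $\alpha_2=1/n$.

{\rm(a)} For $0\le h\in L^\infty(X_i)$ and $0<\theta<1/\alpha_i$,
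\begin{align}
\|G_ih\|_\infty&\le C\int_0^\infty\nu_i\{h>s\}^{\alpha_i}\,ds,\label{layer}\\
\|G_ih\|_\infty&\le C_\theta\|h\|_\infty^{1-\theta\alpha_i}\Big(\int_{X_i}h^\theta d\nu_i\Big)^{\alpha_i}.\label{interp}
\end{align}

{\rm(b)} If $N\ge4$ and $s_i:=9d_i/(4n-9)$, then $\|Gh\|_{L^{s_i}(X_i)}\le C\|h\|_{9/4}$ for $0\le h\in L^\infty(\Gamma)$.
\end{lemma}
\begin{proof}
(a) The space $H^1(\Omega)$ maps continuously into $L^q(X_i)$ for $q=2d_i/(N-2)>2$. Let $Z\subset X_i$ be measurable, $z:=G_i1_Z$ and $Z_k:=Z\cap\{z>k\}$. Testing with $(z-k)_+$ gives, for $k'>k\ge0$,
$$(k'-k)\,\nu_i(Z_{k'})^{1/q}\le C\|(z-k)_+\|_{H^1(\Omega)}\le C\nu_i(Z_k)^{1-1/q}.$$
By Stampacchia's lemma \cite[Chapter II, Lemma B.1]{KS}, this recursion forces $\nu_i(Z_k)=0$ at $k=C\nu_i(Z)^{1-2/q}=C\nu_i(Z)^{\alpha_i}$. The second inequality then gives $z\le k$. Writing $h=\int_0^\infty1_{\{h>s\}}ds$ yields \eqref{layer}, and Chebyshev's inequality turns \eqref{layer} into \eqref{interp}.

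(b) Put $\theta:=5n/(4n-9)>1$. Then $s_i=(\theta+1)d_i/(N-2)$ and $s_2=9\theta/5$. The function $z=Gh$ is nonnegative and bounded, so we may test with $z^\theta$ to get
$$\|z\|_{L^{s_i}(X_i)}^{\theta+1}\le C\|z^{(\theta+1)/2}\|_{H^1(\Omega)}^2\le Ca(z,z^\theta)\le C\|h\|_{9/4}\|z\|_{s_2}^\theta .$$
Apply this first with $i=2$ and then with $i=1$.
\end{proof}

\medskip
From here to the end of Section \ref{Sec.4} we assume (A1)--(A6). We fix $r\in(n,p)$ and $R>0$, and consider $\mu\in\Pi_0$ and $\|\lambda\|_\Lambda\le R$. Unless stated otherwise, constants depend only on the data and on $p,r,R$.

Let $(y,u)\in K(\lambda)$. Since $f$ and $g$ are nonnegative where $y>0$, comparison and Lemma \ref{lm1} give $y\le G(|\lambda^{(1)}|+|\lambda^{(2)}|)\le M_0$ for a constant $M_0$. Put
$$b:=1+\|g(\cdot,M_0)\|_\infty+|\lambda^{(1)}|+|\lambda^{(2)}|,\qquad v:=\max\{-u,1\}.$$
Then $\|b\|_p\le C$. A second comparison and the monotonicity of $g$ show that every admissible pair satisfies
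\begin{align}\label{bounds}
-G(v+b)\le y\le M_0,\qquad -g(\cdot,y)-\lambda^{(2)}\ge-b .
\end{align}
For $1\le k<\infty$ let $K_k(\lambda):=\{(y,u)\in K(\lambda):u\ge-kb\}$, and let $K_\infty(\lambda):=K(\lambda)$.

\begin{lemma}\label{lm3}
{\rm(a)} Let $(\mu_j,\lambda_j)\to(\mu,\lambda)$ in $\Pi_0\times\Lambda$, let $(y_j,u_j)\in K(\lambda_j)$, and suppose that $v_j=\max\{-u_j,1\}$ is bounded in $L^r(\Gamma)$. Along a subsequence, $y_j\to y$ in $Y$ and $u_j\rightharpoonup u$ in $L^r(\Gamma)$, where $(y,u)\in K(\lambda)$ and
\begin{align}\label{Jlim}
J(y_j,u_j,\mu_j)=J(y,u,\mu)+\int_\Gamma\varphi(\mu^{(2)})(u_j-u)^2d\sigma+o(1).
\end{align}

{\rm(b)} For $k<\infty$, the functional $J(\cdot,\cdot,\mu)$ has a minimizer over $K_k(\lambda)$. For $1\le k\le\infty$, every such minimizer satisfies $\|v\|_2\le C$, with $C$ independent of $k$.
\end{lemma}
\begin{proof}
(a) By \eqref{bounds} the states $y_j$ are uniformly bounded. Since $-v_j\le u_j\le-g(\cdot,y_j)-\lambda_j^{(2)}$, the controls are bounded in $L^r(\Gamma)$. Lemma \ref{lm1} gives the convergence, and \eqref{P3} passes to weak limits. The integrals of $L_i$ converge by (A1) and dominated convergence, and $\varphi(\mu_j^{(2)})\to\varphi(\mu^{(2)})$ in $L^\infty(\Gamma)$. Expanding $u_j^2$ around $u$ gives \eqref{Jlim}.

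(b) Let $y^0$ be given by Lemma \ref{lm1} with $\beta=g$ and $\psi=\lambda^{(1)}-\lambda^{(2)}$, and put $u^0:=-g(\cdot,y^0)-\lambda^{(2)}$, as in \cite{SD}. This pair is admissible, lies in $K_1(\lambda)$ by \eqref{bounds}, and has cost at most $C$. With (A2) and (A3) this bounds the minimizers in $U$. On $K_k(\lambda)$ we have $v\le kb$, so (a) applies to a minimizing sequence. The inequality $u\ge-kb$ is preserved in the limit.
\end{proof}

\medskip
We now truncate a control from below. This raises the state and may violate \eqref{P3}, so a correction is needed. For an admissible pair and $m\ge1$ put
$$v_m:=\min\{v,m\},\quad z_m:=Gv_m,\quad D(m):=\int_\Gamma(v-m)_+d\sigma,\quad E(m):=\int_\Gamma(v^2-m^2)_+d\sigma .$$
Note that $2mD(m)\le E(m)$. Fix a constant $M_1\ge1$ with $2Gb\le M_1$. For $0\le z\in C(\bar\Omega)$ define
$$Q(z):=\sum_{i=1}^2\big\|G_i\big[\Phi_i(z+M_1)\big]\big\|_\infty .$$
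This quantity is nondecreasing in $z$.

\begin{lemma}\label{lm4}
For each $(y,u)\in K(\lambda)$ and $m\ge1$ there is $(\tilde y_m,\tilde u_m)\in K_m(\lambda)$ such that $\tilde u_m\ge\min\{u,-b\}$ and
\begin{align}\label{comp}
J(\tilde y_m,\tilde u_m,\mu)-J(y,u,\mu)\le CQ(z_m)D(m)-\frac\gamma2E(m)+Cm^{2-p}.
\end{align}
Moreover, $\limsup_{m\to\infty}J(\tilde y_m,\tilde u_m,\mu)\le J(y,u,\mu)$.
\end{lemma}
\begin{proof}
We drop the index of $\tilde y_m,\tilde u_m$. Put $u_m:=\max\{u,-m\}$, so that $u_m-u=(v-m)_+$ and $u^2-u_m^2=(v^2-m^2)_+$. Let
$$T(x,t):=\min\{u_m(x),\,-g(x,t)-\lambda^{(2)}(x)\}.$$
This function is nonincreasing in $t$, and $T(\cdot,0)\in L^p(\Gamma)$. Lemma \ref{lm1}, with $\beta(x,t)=T(x,0)-T(x,t)$, gives $\tilde y\in Y$ that solves \eqref{P2} with the control $\tilde u:=T(\cdot,\tilde y)$. This pair is admissible by construction. By \eqref{bounds} we have $\tilde u\ge\min\{u_m,-b\}$. Hence $\tilde u\ge-mb$, $\tilde u\ge\min\{u,-b\}$ and $\max\{-\tilde u,1\}\le v_m+b$. Using \eqref{bounds} once more,
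\begin{align}\label{lower}
-(z_m+M_1)\le\tilde y\le M_0 .
\end{align}

On $\Gamma\cap\{y>\tilde y\}$ we have $u\le T(\cdot,y)\le\tilde u$, so $y\le\tilde y$ by comparison. Subtracting the two state equations, and also testing their difference with $1$, we obtain
\begin{align}\label{diff}
0\le\tilde y-y\le G(v-m)_+,\qquad \int_\Gamma(\tilde u-u)\,d\sigma\ge0 .
\end{align}
The last inequality means that $\int_\Gamma(u_m-\tilde u)\,d\sigma\le D(m)$.

\emph{The control term.} Where $\tilde u\ne u_m$ we have $-b\le\tilde u<u_m$. Therefore
$$\tilde u^2-u_m^2\le\min\{2b(u_m-\tilde u),\,b^2\}\quad\text{a.e. on }\Gamma .$$
Let $\varphi^*$ bound $\varphi(\mu^{(2)})$ for all $\mu\in\Pi_0$, and put $\epsilon:=\gamma/(2\varphi^*)$. Use the first bound on $\{b\le\epsilon m\}$ and the second one elsewhere. This gives
\begin{align}
\int_\Gamma\varphi(\mu^{(2)})(\tilde u^2-u^2)\,d\sigma&\le-\gamma E(m)+\gamma mD(m)+\varphi^*(\epsilon m)^{2-p}\|b\|_p^p\notag\\
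&\le-\frac\gamma2E(m)+Cm^{2-p}.\label{ctrl}
\end{align}

\emph{The state terms.} At each point, apply (A6) with $t=z_m(x)+M_1$ on the negative part of the interval $[y(x),\tilde y(x)]$, and (A1) on its part in $[0,M_0]$. By \eqref{lower} and \eqref{diff},
$$L_i(x,\tilde y,\mu^{(i)})-L_i(x,y,\mu^{(i)})\le C\,\Phi_i(z_m+M_1)\,G(v-m)_+ .$$
By \eqref{sym}, the integral of the right side is at most $CQ(z_m)D(m)$. This proves \eqref{comp}.

Finally, $\tilde y$ takes values in $[\min y,M_0]$ for all $m$. So (A1), \eqref{diff} and \eqref{sym} also bound the change of the state terms by $C_yD(m)$, with $C_y$ depending on $y$ but not on $m$. Since $D(m)\to0$ and $p>2$, the last assertion follows from \eqref{ctrl}.
\end{proof}

\section{Proof of the stability theorem}\label{Sec.4}

Assume \eqref{Osgood}. Both parts of Theorem \ref{T1} follow from one estimate.

\begin{lemma}\label{key}
Let $1\le k\le\infty$ and let $(y,u)$ minimize $J(\cdot,\cdot,\mu)$ over $K_k(\lambda)$. Then $\|v\|_r\le C$, with $C$ independent of $k$.
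\end{lemma}
\begin{proof}
We know that $\|v\|_2\le C$. The pairs from Lemma \ref{lm4} belong to $K_k(\lambda)$, because $\min\{u,-b\}\ge-kb$. Hence, for a constant $C_1$,
\begin{align}\label{main}
E(m)\le C_1Q(z_m)D(m)+C_1m^{2-p}\qquad\text{for all }m\ge1 .
\end{align}
Call a level $m\ge1$ \emph{good} if $C_1Q(z_m+1)\le m$. We show that one large good level bounds $\|v\|_r$, and then that such a level occurs in a fixed interval.

\medskip
{\it Claim 1.} There is a constant $m_*\ge1$ such that $\|v\|_r\le Cm$ whenever $m\ge m_*$ is good.

Put $m_j:=2^jm$. We prove by induction that $z_{m_j}\le z_m+1$, which is trivial for $j=0$. Suppose it holds for all indices $l\le j$. For these, $C_1Q(z_{m_l})\le m\le m_l$. Since $2m_lD(m_l)\le E(m_l)$, inequality \eqref{main} gives $E(m_l)\le2C_1m_l^{2-p}$. As $0\le v_{m_{l+1}}-v_{m_l}\le\min\{m_l,(v-m_l)_+\}$, we get
$$\|v_{m_{l+1}}-v_{m_l}\|_r^r\le m_l^{r-1}D(m_l)\le C_1m_l^{r-p}.$$
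Summing a geometric series,
$$\|v_{m_{j+1}}-v_m\|_r\le C_2m^{1-p/r}.$$
Choose $m_*$ so large that $C_2m_*^{1-p/r}\|G\|_{L^r(\Gamma)\to C(\bar\Omega)}\le1$. Then $z_{m_{j+1}}\le z_m+1$, which closes the induction. Letting $j\to\infty$ in the last display proves the claim.

\medskip
{\it Claim 2.} If $N=3$, there is a constant $m^*$ such that $[m_*,m^*]$ contains a good level.

Put $H(\tau):=\|z_{e^\tau}\|_\infty+M_1+1$ and $h(\tau):=e^\tau\sigma\{v>e^\tau\}^{1/2}$ for $\tau\ge0$. Then
$$\int_0^\infty h^2\,d\tau=\int_1^\infty s\,\sigma\{v>s\}\,ds\le\tfrac12\|v\|_2^2,\qquad H(\tau)\le C+C\int_0^\tau h,$$
where the second bound is \eqref{layer}. The Cauchy--Schwarz inequality and Hardy's inequality give
\begin{align}\label{hardy}
H(\tau)\le C_3\tau\quad(\tau\ge1),\qquad \int_1^\infty\frac{H(\tau)^2}{\tau^2}\,d\tau\le C .
\end{align}
If $e^\tau$ is not good, then $e^\tau\le C\exp\big(H(\tau)^2\omega(H(\tau))\big)$. So there is a constant $\tau_*\ge\max\{1,\log m_*\}$ such that
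$$H(\tau)^2\ge\frac{\tau}{2\omega(C_3\tau)}$$
whenever $\tau\ge\tau_*$ and $e^\tau$ is not good. If $[e^{\tau_*},M]$ contains no good level, \eqref{hardy} yields
$$\int_{\tau_*}^{\log M}\frac{d\tau}{\tau\,\omega(C_3\tau)}\le C .$$
By \eqref{Osgood}, this bounds $M$.

\medskip
{\it Claim 3.} The same conclusion holds if $N\ge4$.

With $\xi:=(v/m)^{1/4}$, define
$$F(m):=\int_\Gamma v^2\frac{\xi}{1+\xi}\,d\sigma,\qquad W(m):=\int_\Gamma v^2\frac{\xi}{(1+\xi)^2}\,d\sigma=-4mF'(m).$$
Thus $F$ is a smoothed tail of $\int v^2$, and $W$ measures the contribution of the values of $v$ near $m$. Both are positive and at most $\|v\|_2^2$. The integrand of $4W$ is at least $v^{9/4}m^{-1/4}$ where $v\le m$, and at least $v^{7/4}m^{1/4}\ge mv$ where $v>m$. Checking these two cases pointwise gives
\begin{align}\label{elem}
\int_\Gamma v_m^{9/4}d\sigma\le4m^{1/4}W,\qquad mD\le4W,\qquad F\le E+4W .
\end{align}
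Since $v_m\ge1$ and $p>3$, the first inequality also gives $m^{2-p}\le m^{-1/4}\le CW$.

We next estimate $Q$. Define $\rho>0$ by $W=m^2\rho^n$, and put $w:=z_m+M_1+1$. Then $\rho\le C$ and
$$\sigma(\Gamma)\le\int_\Gamma v_m^{9/4}d\sigma\le4m^{9/4}\rho^n\le4(m\rho)^n .$$
In particular, $m\rho$ and $\|v_m\|_{9/4}$ are bounded away from zero, so they absorb the constant $M_1+1$. From \eqref{interp} with $\theta=9/4<n$, and from Lemma \ref{lm2}(b), we obtain
\begin{align}\label{w}
\|w\|_\infty\le Cm\rho\le C_4m,\qquad \int_{X_i}w^{s_i}d\nu_i\le C\|v_m\|_{9/4}^{s_i}\le C(m\rho)^{s_i}\rho^{d_i}.
\end{align}
Write $\kappa_i:=d_i/(N-3)$ and $q_i:=2\kappa_i-1$, so that $\Phi_i(t)=t^{q_i}\omega(t)^{\kappa_i}$. Because $n\ge3$,
$$s_1\alpha_1=\frac{18}{4n-9}<\frac{n+4}{n-2}=q_1,\qquad s_2\alpha_2=\frac{9}{4n-9}<\frac{n+2}{n-2}=q_2 .$$
So \eqref{interp} applies to $h=w^{q_i}$ with $\theta=s_i/q_i$. Together with \eqref{w} it gives
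$$\|G_iw^{q_i}\|_\infty\le C(m\rho)^{q_i}\rho^{d_i-N+2}=CmW^{\kappa_i-1}.$$
Consequently
\begin{align}\label{Q}
Q(z_m+1)\le C\,\frac mW\,P,\qquad\text{where }P:=\sum_{i=1}^2\big(\omega(C_4m)W\big)^{\kappa_i}.
\end{align}

Suppose that $m$ is not good. Then \eqref{Q} gives $W\le CP$. Inserting \eqref{Q} and \eqref{elem} into \eqref{main}, we find $E\le CP+CW$, and hence $F\le CP$. Since $\kappa_1>\kappa_2$ and $F\le C$, it follows that
$$F\le C\big(\omega(C_4m)W\big)^{\kappa_2},$$
whether or not $\omega(C_4m)W\le1$. As $1-1/\kappa_2=2/n$, this is the differential inequality
$$-\frac{d}{dm}F^{2/n}=\frac{W}{2nmF^{1/\kappa_2}}\ge\frac{1}{Cm\,\omega(C_4m)} .$$
If $[m_*,M]$ contains no good level, integration yields
$$\int_{m_*}^M\frac{dm}{m\,\omega(C_4m)}\le CF(m_*)^{2/n}\le C .$$
Again \eqref{Osgood} bounds $M$. The three claims prove the lemma.
\end{proof}

\medskip
\noindent\textbf{(i) Existence of solutions}

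For $k\in\mathbb N$ let $(y_k,u_k)$ minimize $J(\cdot,\cdot,\mu)$ over $K_k(\lambda)$. By Lemmas \ref{key} and \ref{lm3}(a), a subsequence has a limit $(\hat y,\hat u)\in K(\lambda)$. The sets $K_k(\lambda)$ increase with $k$, so \eqref{Jlim} shows that $J(\hat y,\hat u,\mu)$ does not exceed the minimum over $K_m(\lambda)$ for any finite $m$. By the last assertion of Lemma \ref{lm4}, it does not exceed the cost of any admissible pair. Thus $(\hat y,\hat u)\in S(\mu,\lambda)$. Note that $\hat u\in L^r(\Gamma)$.

\medskip
\noindent\textbf{(ii) Semicontinuity of the solution map}

Let $(\mu_j,\lambda_j)\to(\mu,\lambda)$ in $\Pi_0\times\Lambda$ and $(y_j,u_j)\in S(\mu_j,\lambda_j)$. It suffices to find a subsequence that converges in $Y\times U$ to an element of $S(\mu,\lambda)$. By Lemma \ref{key} with $k=\infty$, we may pass to a subsequence as in Lemma \ref{lm3}(a), with limit $(y,u)\in K(\lambda)$.

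Take $(\hat y,\hat u)\in S(\mu,\lambda)$ from part (i) and put
$$\hat u_j:=\hat u-|\lambda_j^{(1)}-\lambda^{(1)}|-|\lambda_j^{(2)}-\lambda^{(2)}| .$$
Let $\hat y_j$ be the state for $\hat u_j$ and $\lambda_j$. Comparison gives $\hat y_j\le\hat y$. Since $g$ is nondecreasing, $(\hat y_j,\hat u_j)\in K(\lambda_j)$. By Lemma \ref{lm1} these pairs converge to $(\hat y,\hat u)$ in $Y\times U$. Hence
$$\limsup_j J(y_j,u_j,\mu_j)\le\lim_j J(\hat y_j,\hat u_j,\mu_j)=J(\hat y,\hat u,\mu)\le J(y,u,\mu).$$
Comparing with \eqref{Jlim} and using $\varphi>\gamma$, we see that $(y,u)\in S(\mu,\lambda)$ and $u_j\to u$ in $U$.

If $S(\mu,\lambda)$ is a singleton, any open set that meets it contains it. Upper semicontinuity and (i) then give lower semicontinuity. Theorem \ref{T1} is proved.

\section{Construction of the counterexamples}\label{Sec.5}

We work in the setting of Example \ref{ex1} with $\lambda=0$, and now write $v:=-u$ and $z:=-y=Gv$. Thus $v$ is admissible exactly when $0\le v\in U$ and $Gv\in C(\bar\Omega)$.

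\subsection*{Proof of Theorem \ref{T2}}

We fix $i$ and omit it from $X,\nu,d,\Psi,\Phi$. The cost will be a sequence of penalties placed at increasing heights on shrinking balls. Because $v\ge0$, a state that climbs over one penalty is forced up to the next one. A control of finite energy can clear all of them, but a bounded state cannot.

For $0<\rho\le2$ let $B_\rho:=\{x\in\bar\Omega:|x-x_0|\le\rho\}$. Since $\nu(X\cap B_\rho)$ is comparable to $\rho^d$, we can choose $\chi_\rho\in C^\infty(\mathbb R^N)$ that vanishes for $|x-x_0|\ge\rho$ and satisfies $0\le\chi_\rho\le C\rho^{-d}$ and $\int_X\chi_\rho\,d\nu=1$.

\begin{lemma}\label{lm5}
There are constants $c_0,C>0$ such that the following holds for $0<\rho\le2$.

{\rm(a)} If $v$ is admissible, then $Gv\ge c_0\int_X\chi_\rho\,Gv\,d\nu$ on $B_\rho$.

{\rm(b)} There is $0\le\psi_\rho\in L^\infty(\Gamma)$ with $G\psi_\rho\ge1$ on $B_\rho$ and $\|G\psi_\rho\|_\infty\le C$. It satisfies $\|\psi_\rho\|_2^2\le C\rho^{N-3}$ if $N\ge4$, and $\|\psi_\rho\|_2^2\le C/\log(4/\rho)$ if $N=3$.
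\end{lemma}
\begin{proof}
(a) For $\xi\in\Gamma$ and $x'\in B_\rho$,
$$\int_X\chi_\rho(x)|x-\xi|^{2-N}d\nu(x)\le C(\rho+|\xi-x_0|)^{2-N}\le C|x'-\xi|^{2-N}.$$
If $|\xi-x_0|\ge2\rho$, the first inequality follows from $|x-\xi|\ge|\xi-x_0|/2$. Otherwise, integrate over $|x-\xi|\le3\rho$ and use $d>N-2$. Now multiply by $v(\xi)$, integrate and apply \eqref{kernel}. This proves the assertion in $B_\rho\cap\Omega$, and it extends to $B_\rho$ by continuity.

(b) If $N\ge4$, let $h:=\rho^{-1}1_{\Gamma\cap B_\rho}$. Then $Gh\ge1/C$ on $B_\rho$ by \eqref{kernel}, and $Gh\le C$ by \eqref{layer}. A fixed multiple of $h$ will do.

If $N=3$, let $h(\xi):=(\rho+|\xi-x_0|)^{-1}$. Then $\|h\|_2^2$ is comparable to $\log(4/\rho)$, and \eqref{kernel} gives $Gh\ge\|h\|_2^2/C$ on $B_\rho$. Also $h\le1/\rho$ and $\sigma\{h>s\}\le C\min\{1,s^{-2}\}$, so \eqref{layer} gives $Gh\le C\log(4/\rho)$. Take a fixed multiple of $h/\log(4/\rho)$.
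\end{proof}

\medskip
{\it Step 1: the scales.} Put $\Theta:=\max\{2,2/c_0\}$ and $t_j:=\Theta^j$ for $j\in\mathbb Z$. Define
$$\rho_0=\rho_1=\rho_2:=2,\qquad \rho_j:=\Psi(t_{j-3})^{-1/d}\quad(j\ge3).$$
These radii do not increase, and $B_{\rho_0}=\bar\Omega$. Let $\pi_j:=\chi_{\rho_j}\nu$, a probability measure carried by $B_{\rho_j}$, and let $h_j:=2t_j\psi_{\rho_j}$. Both for $N=3$ and for $N\ge4$, Lemma \ref{lm5}(b) gives $\|h_j\|_2^2\le C/\omega(t_{j-3})$ for $j\ge3$. Since \eqref{Osgood} fails, $\sum_{j\ge0}1/\omega(t_j)<\infty$. Therefore
$$T_j:=\sum_{l\ge j}\|h_l\|_2^2$$
is finite and tends to zero. Put $\tau_j:=T_j/T_0\in(0,1]$ and $\varphi\equiv\gamma_0:=1/(8T_0)$.

\medskip
{\it Step 2: the integrand.} Choose smooth functions $\eta_0,\eta,c_j:\mathbb R\to[0,1]$, $j\ge1$, as follows.
\begin{itemize}
\item $\eta_0(0)=1/4$. The function $\eta_0$ is concave on $[0,1/\Theta]$, equals $1/2$ on $[1/\Theta,1]$, is nonincreasing on $[1,2]$ and vanishes outside $(-1,2)$.
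\item $\eta$ equals $1$ on $[\Theta^{-2},1]$, is nonincreasing on $[1,2]$ and vanishes outside $(\Theta^{-3},2)$.
\item $c_j(0)=1$, $c_j=0$ on $[1/j,\infty)$, $c_j\ge\tau_j$ on $(-\infty,0]$, and $c_j=\tau_j$ on $(-\infty,-1/j]$.
\end{itemize}
Note that $c_j(s)\to0$ as $j\to\infty$ for each $s\ne0$. Set
\begin{align}\label{Ldef}
L_i(x,y,s):=\chi_{\rho_0}(x)\,\eta_0(-y)+\sum_{j\ge1}c_j(s)\,\chi_{\rho_j}(x)\,\eta(-y/t_j).
\end{align}
The term with index $j\ge1$ vanishes unless $t_{j-3}<-y<t_{j+1}$. So the sum is locally finite, $L_i$ is smooth, and (A1)--(A5) hold. For each $y$, at most four terms of the sum are nonzero. Suppose that $|y|\le t$ and that the term with index $j\ge3$ is nonzero at $y$. Then $t_{j-3}<t$. Hence this term is bounded by $C\Psi(t_{j-3})\le C\Psi(t)$, and its Lipschitz constant in $y$ is at most $C\Phi(t_{j-3})\le C\Phi(t)$. The first three terms of \eqref{Ldef} are bounded and Lipschitz. This proves \eqref{two}. It also proves (A6), because the terms that vanish at $y$ contribute nonpositively to $L_i(x,y,s)-L_i(x,y',s)$.

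At the parameter $\mu_s$, the cost of an admissible $v$ is
$$\mathcal J_s(v)=P_0(z)+\sum_{j\ge1}c_j(s)P_j(z)+\gamma_0\|v\|_2^2,$$
where $P_0(z):=\int\eta_0(z)\,d\pi_0$ and $P_j(z):=\int\eta(z/t_j)\,d\pi_j\le1$.

\medskip
{\it Step 3: every bounded state pays a penalty.} Let $k=k(v)$ be the least $j\ge0$ with $\pi_j\{z>t_j\}<1/2$. It is finite because $z$ is bounded. By Lemma \ref{lm5}(a),
\begin{align}\label{high}
z\ge c_0t_j/2\ge t_{j-1}\quad\text{on }B_{\rho_j}\qquad(0\le j<k).
\end{align}
If $k\ge1$, then $z\ge t_{k-2}$ on $B_{\rho_k}$. So $\eta(z/t_k)=1$ at the points of this ball where $z\le t_k$, and
\begin{align}\label{pay}
P_k(z)\ge1/2\qquad\text{if }k\ge1 .
\end{align}
If $k=0$, put $\theta:=\pi_0\{z>1\}<1/2$. Lemma \ref{lm5}(a) gives $z\ge2\theta/\Theta$ on $\bar\Omega$. By concavity, $\eta_0(t)\ge\frac14(1+\min\{\Theta t,1\})$ on $[0,1]$. Hence
\begin{align}\label{pay0}
P_0(z)\ge\tfrac14(1-\theta)(1+2\theta)\ge\tfrac14\qquad\text{if }k=0 .
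\end{align}
Since all $c_j(0)=1$, we get $\mathcal J_0(v)\ge\frac14+\gamma_0\|v\|_2^2$ for every admissible $v$. As $\mathcal J_0(0)=\frac14$, assertion (i) follows.

\medskip
{\it Step 4: climbing higher.} Let $s\ne0$, let $v$ be admissible and $k=k(v)$. For $l\ge k$ put
$$v^l:=\max\{v,h_k,\dots,h_l\},\qquad z^l:=Gv^l\ge z .$$
The difference $v^l-v$ is bounded, so $v^l$ is admissible. Also $\|v^l\|_2^2\le\|v\|_2^2+T_k$. The penalties fall into three groups.
\begin{itemize}
\item For $j<k$, the integrand of $P_j$ is nonincreasing on $[t_{j-1},\infty)$. By \eqref{high}, $P_j(z^l)\le P_j(z)$.
\item For $k\le j\le l$, we have $z^l\ge Gh_j\ge2t_j$ on $B_{\rho_j}$, so $P_j(z^l)=0$.
\item For large $l$, we have $z^l\le\|z\|_\infty+\sum_{j\le l}\|Gh_j\|_\infty\le Ct_l$. So the number of indices $j>l$ with $P_j(z^l)\ne0$ is bounded independently of $l$. Their contribution is at most $C\sup_{j>l}c_j(s)$, which tends to zero.
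\end{itemize}
For $v=0$ we have $k=0$, and these facts give $\inf\mathcal J_s\le\gamma_0T_0=\frac18$. By \eqref{pay0}, every minimizer of $\mathcal J_s$ has $k\ge1$. By \eqref{high} with $j=0$, its state satisfies $z\ge1/\Theta$ on $\bar\Omega$.

Let $s<0$ and suppose that $v$ is a minimizer. The same three facts, together with \eqref{pay} and $c_k(s)\ge\tau_k$, give
$$\limsup_{l\to\infty}\mathcal J_s(v^l)\le\mathcal J_s(v)-c_k(s)P_k(z)+\gamma_0T_k\le\mathcal J_s(v)-\frac{\tau_k}2+\frac{\tau_k}8<\mathcal J_s(v).$$
This contradiction proves (ii).

For fixed $s>0$ the sum in \eqref{Ldef} is finite, so $L_i(x,\cdot,s)$ is globally Lipschitz, uniformly in $x$. Regard it as an integrand that does not depend on the parameter. Theorem \ref{T1} with $\omega\equiv1$ then provides a minimizer. This proves (iii) with $c=1/\Theta$.

The weakly open set $\{(y,u):\int_\Omega y\,dx>-c|\Omega|\}$ contains $S(\mu_0,0)$ and misses each of the nonempty sets $S(\mu_s,0)$, $s>0$. Theorem \ref{T2} is proved.

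\subsection*{Proof of Theorem \ref{T3}}

Let $\bar v$ be given by \eqref{vbar} and put $w:=G\bar v$. This function is smooth in $\Omega$ and tends to infinity at $x_0$. Choose disjoint closed balls $O_j\subset\Omega$, $j\ge1$, such that $w\ge j+1$ on $O_j$. Choose nonzero smooth functions $\chi_j\ge0$ supported in $O_j$, with all derivatives of orders $0,\dots,j$ bounded by $2^{-j}$. Put
$$b_j:=\int_\Omega\chi_j\,dx,\qquad \varphi\equiv\gamma_0:=\frac{b_1}{2\|\bar v\|_2^2}.$$

{\it Claim.} For each $j$ there is $\epsilon_j\in(0,1)$ such that, for all $v\in U$ with $\|v\|_2\le\|\bar v\|_2$,
\begin{align}\label{pin}
\int_{\{|Gv-w|<\epsilon_j\}}\chi_j\,dx\ge\frac{b_j}2\quad\Longrightarrow\quad\gamma_0\big(\|\bar v\|_2^2-\|v\|_2^2\big)\le\frac{b_{j+1}}2 .
\end{align}

Otherwise there are controls $v_k$ for which the implication fails with $1/k$ in place of $\epsilon_j$. We may assume that $v_k\rightharpoonup v$ in $U$. By \eqref{kernel}, $Gv_k\to Gv$ uniformly on $O_j$. Hence $\int_{\{|Gv-w|<\delta\}}\chi_j\,dx\ge b_j/2$ for every $\delta>0$, so $Gv=w$ on a set of positive measure. The function $\vartheta(Gv-w)$ is harmonic, so it vanishes identically, and $v=\bar v$. Then $\liminf\|v_k\|_2\ge\|\bar v\|_2$, which contradicts the choice of $v_k$. The claim follows.

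Take a smooth $\eta:\mathbb R\to[0,1]$ with $\eta(0)=0$ and $\eta=1$ outside $(-1,1)$, and set
$$L(x,y):=\sum_{j\ge1}\chi_j(x)\,\eta\Big(\frac{y+w(x)}{\epsilon_j}\Big),$$
each term being zero outside $O_j$. For $|y|\le M$ and $j\ge M$, the term with index $j$ equals $\chi_j(x)$. Thus $L$ is smooth, $0\le L\le1$, and (A1)--(A5) hold.

The controls $\min\{\bar v,k\}$ are admissible, and their images under $G$ converge to $w$ pointwise in $\Omega$. Since $L(x,-w(x))=0$, dominated convergence shows that the infimum of the cost is at most $\gamma_0\|\bar v\|_2^2$. Suppose that an admissible $v$ attains the infimum. Then
$$0\le I:=\int_\Omega L(x,-Gv)\,dx\le\gamma_0\big(\|\bar v\|_2^2-\|v\|_2^2\big).$$
So $\|v\|_2\le\|\bar v\|_2$ and $I\le b_1/2$. Whenever $I\le b_j/2$, the hypothesis of \eqref{pin} holds, because $L(x,-Gv)\ge\chi_j$ where $|Gv-w|\ge\epsilon_j$. It follows that $\sup_{O_j}Gv\ge j$ and $I\le b_{j+1}/2$. By induction $Gv$ is unbounded, which contradicts admissibility. Theorem \ref{T3} is proved.

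\end{document}
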